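# Optimal Rank Guarantees for Efficient Learning of Bounded Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrices with bounded entries are a standard model for ratings and link probabilities. Efficient methods for learning them under an arbitrary sampling distribution use convex relaxations, and their output may have large rank or entries out of range. In this paper, we determine the rank that a polynomial-time learner needs if its output must remain bounded. To compete with bounded matrices of rank $r$ up to a small constant mean squared error, rank $\exp(O(\sqrt r))$ suffices for matrices of any size, and rank $\exp(\Omega(\sqrt r))$ is necessary unless NP = RP. For nearly noiseless binary labels, the Unique Games Conjecture gives the exact threshold $\exp((\pi^2/4+o(1))\sqrt r)$. We also prove that the max-norm relaxation exceeds the convex hull of the model by a factor $(1+o(1))\sqrt r$, and that no tractable relaxation improves this order unless P = NP.

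## 1. Introduction

Low-rank models are used throughout machine learning to predict the missing entries of a matrix. They describe each row and column by a short feature vector, and each prediction by an inner product. The predicted quantities, such as ratings or probabilities, often lie in a known interval, and one would like the inner products to lie there too [15]. Convex optimization can match the accuracy of the best such model from few samples [10, 30]. Much less is known about whether an efficient algorithm can also return a model of this form, and about how long its feature vectors must be.

### 1.1. Setting and notation

Matrices are real and $n\times n$ unless stated otherwise, and scalar functions act on them entrywise. We write $|u|$ for the Euclidean norm, $\|Z\|_\infty=\max_{i,j}|Z_{ij}|$, and $\langle A,Z\rangle=\sum_{i,j}A_{ij}Z_{ij}$. The *max-norm* is
$$\|Z\|_{\max}=\min\Big\{\max_i|u_i|\cdot\max_j|v_j| : Z_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\}.$$
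It dominates $\|Z\|_\infty$ and is computable by semidefinite programming. Tensoring the factors shows that it is submultiplicative under entrywise products. The model class and its usual relaxation are
$$\mathcal S_r=\{Z:\operatorname{rank}Z\le r,\ \|Z\|_\infty\le1\},\qquad \mathcal M_r=\{Y:\|Y\|_{\max}\le\sqrt r,\ \|Y\|_\infty\le1\}.$$
By Lemma A.1, $\mathcal S_r\subseteq\mathcal M_r$.

A *learner* receives independent samples $(i,j,s)$ from an arbitrary distribution $\mathcal D$ on $[n]\times[n]\times[-1,1]$ and returns a matrix. It is *efficient* if its expected running time is polynomial in $n$ when the other parameters are fixed. Define
$$\mathcal L(Z)=\mathbb E_{\mathcal D}(Z_{ij}-s)^2,\qquad \operatorname{cor}(Z)=\mathbb E_{\mathcal D}[sZ_{ij}].$$
The *excess risk* of $Z$ is $\mathcal L(Z)-\min_{\mathcal S_r}\mathcal L$. If $s=\pm1$ and $\|Z\|_\infty\le1$, then predicting $+1$ with probability $(1+Z_{ij})/2$ has error $(1-\operatorname{cor}(Z))/2$.

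The letters $c,C$ denote positive absolute constants. As usual, we ignore the arbitrarily small numerical error in solving semidefinite programs and evaluating elementary functions.

### 1.2. Background and motivation

Fitting a matrix of prescribed rank to partial data is NP-hard [13]. Hardt, Meka, Raghavendra and Weitz [14] therefore studied a relaxed task, in which a bounded solution of rank $r$ exists and the algorithm may return a bounded matrix of larger rank $R$. Their lower bounds, and the later ones of Chawin and Haviv [6], concern either a vanishing average error or a small error on every observed entry. Learning asks only for a small constant error on average. This leaves the following problem.

*What is the smallest $R$, independent of $n$, for which an efficient learner can compete with $\mathcal S_r$ and return a matrix in $\mathcal S_R$?*

A standard argument gives $R=2^{O(r)}$ at constant accuracy. One approximates the solution over $\mathcal M_r$ by a combination of $O(r)$ rank-one sign matrices, as in weak regularity [11], and clips the result. We know of no earlier lower bound in this regime that is superlinear in $r$.

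The problem has a geometric counterpart. By Grothendieck's inequality, $\mathcal M_1$ is within a constant factor of $\operatorname{conv}\mathcal S_1$. One may ask whether $\mathcal M_r$, or any other tractable convex set, is similarly close to $\operatorname{conv}\mathcal S_r$.

### 1.3. Contributions

We answer both questions. Our upper and lower bounds match because they reduce to the same extremal problem: how quickly can an analytic function vary near zero if it is bounded by $1$ on $(-1,1)$ and by $\sqrt R$ on the unit disc?

**Theorem 1.1** (Abridged version of Theorem 3.2 and Corollary 4.5). *An efficient learner using $O(rn/\epsilon^2)$ samples achieves expected excess risk $\epsilon$ with outputs in $\mathcal S_R$, where $R\le\exp(C\sqrt r/\epsilon)$. For large $r$, no efficient learner achieves expected excess risk $1/8$ with $R\le\exp(c\sqrt r)$, unless NP = RP.*

The answer at constant accuracy is thus $\exp(\Theta(\sqrt r))$. Allowing entries of size $B$ divides the exponent by $B$. In contrast, rank $O(r/\epsilon^2)$ suffices if predictions may be clipped after the inner product is taken. One entrywise nonlinearity therefore reduces the dimension needed by efficient learners from $\exp(\Theta(\sqrt r))$ to $O(r)$.

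**Theorem 1.2** (Abridged version of Theorems 3.4 and 4.4). *Fix $0<\beta\le\pi^2/4$, let $R=\lfloor e^{\beta\sqrt r}\rfloor$, and let $r\to\infty$. Suppose that the labels are binary and that some matrix in $\mathcal S_r$ has correlation $1-o(1)$. Then an efficient learner finds a matrix in $\mathcal S_R$ with expected correlation at least*
$$\sin(2\beta/\pi)-o(1).$$
*Under the Unique Games Conjecture, exceeding this value by any positive constant is NP-hard.*

This gives the whole tradeoff between rank and accuracy. In particular, vanishing classification error becomes attainable at $\ln R=(\pi^2/4+o(1))\sqrt r$.

**Theorem 1.3** (Abridged version of Theorem 4.6). *The least $K$ such that $\mathcal M_r\subseteq K\operatorname{conv}\mathcal S_r$ for all $n$ is $\sqrt r+O(1/\sqrt r)$. Unless P = NP, every tractable convex relaxation of $\mathcal S_r$ has $K\ge(1/2-o(1))\sqrt r$.*

The max-norm relaxation is therefore far from the convex hull, yet optimal among tractable relaxations up to a factor $2+o(1)$. Under the Unique Games Conjecture, this factor becomes $1+o(1)$.

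### 1.4. Limitations

Our results concern ranks that do not depend on $n$. Rank $O(r\epsilon^{-2}\log n)$ always suffices (Remark 3.3), so the hard instances have size at least doubly exponential in $\sqrt r$. They also use non-uniform sampling distributions. We do not determine the optimal dependence on $\epsilon$, and the optimality of the constant $\pi^2/4$ is conditional on the Unique Games Conjecture.

### 1.5. Organization

Section 2 reviews earlier work. Section 3 proves the learning guarantees, and Section 4 gives the lower bounds and the result on convex relaxations. Appendix A collects auxiliary lemmas. The two longer proofs are in Appendices B and C.

## 2. Related Work

With uniform sampling and incoherence, nuclear norm minimization recovers a low-rank matrix exactly; see [31] for recent sample bounds. For arbitrary distributions, the standard tool is the max-norm [10, 30]. The set $\mathcal M_r$ is used in [5], and its nuclear norm analogue in [7]. Zhang and Saab [32] analyze least squares over the latter set and note that its relation to $\operatorname{conv}\mathcal S_r$ is unclear. Our statistical step is the symmetrization and contraction argument of [7, 32], combined with the Rademacher bound of [30].

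Our rounding uses Krivine's method [19] in the algorithmic form of Alon and Naor [1]. Random projections and entrywise polynomials were combined by Lee and Shraibman [21] to bound approximate rank, with a dependence on $\log n$. Applying a sine and then sparsifying at random goes back to Bourgain's lower bound on the $K$-convexity constant [3]. A related square root appears in the $O(\sqrt r\log r)$ quantum protocols for Boolean matrices of approximate rank $r$ [12].

Our reduction follows the long-code framework of Khot, Kindler, Mossel and O'Donnell [17] and uses the invariance principle [23]. Raghavendra and Steurer [26] treated linear optimization over $\mathcal S_1$ in this framework. As in Bhangale and Khot [2], we use the 2-to-2 Games Theorem [8, 18] to obtain NP-hardness at the cost of a factor two.

The idea of combining a bound for real noise parameters with a Hilbert space bound from John's theorem comes from Pisier's logarithmic estimate for $K$-convexity [25]. We apply it to a Hadamard test whose noise parameter is continued far beyond the range in which the test is a probability distribution.

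## 3. Learning Guarantees Under an Entrywise Bound

Both learners solve a convex program over $\mathcal M_r$ and round its solution. The rounding first reduces the number of distinct rows and columns. It then applies a bounded analytic function and approximates the result uniformly by a low-rank matrix.

**Lemma 3.1** (Rounding). *Let $0<\kappa\le1/2$ and $M\ge1$. Let $\psi$ be efficiently computable and analytic on the open unit disc, with $|\psi|\le M$ there and $\psi((-1,1))\subseteq[-1,1]$. Given $X$ with $\|X\|_{\max}\le1$, one can produce random matrices $T$ and $Z$, in expected time polynomial in $n$ and $1/\kappa$, such that $\|T\|_\infty<1$ and*
$$\max_{i,j}\mathbb E(T_{ij}-X_{ij})^2\le C\kappa^2,\qquad \|Z-\psi(T)\|_\infty\le2\kappa,\qquad Z\in\mathcal S_R.$$
*Here $R=\lfloor C_0M^2\kappa^{-7}\rfloor$ for an absolute constant $C_0\ge1$.*

*Proof.* Write $X_{ij}=\langle u_i,v_j\rangle$ with $|u_i|,|v_j|\le1$. Let $G$ have $m=\lceil\kappa^{-2}\rceil$ rows and independent $\mathcal N(0,1/m)$ entries. Project $Gu_i$ onto the ball of radius $1-\kappa$, and round each coordinate toward zero to a multiple of $\kappa/\sqrt m$. Call the result $u_i'$, define $v_j'$ in the same way, and put $T_{ij}=\langle u_i',v_j'\rangle$.

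The variable $\langle Gu_i,Gv_j\rangle$ has mean $X_{ij}$ and variance at most $2/m$. Also,
$$|u_i'-Gu_i|\le(|Gu_i|-1)_++2\kappa,$$
which has $L^4$ norm $O(\kappa)$ by Gaussian concentration. The same holds for $v_j'$. The first claim now follows from Cauchy–Schwarz and
$$|T_{ij}-\langle Gu_i,Gv_j\rangle|\le|u_i'-Gu_i|+|Gu_i|\,|v_j'-Gv_j|.$$

By construction, $\|T\|_{\max}\le1-\kappa$. The numbers of distinct rows and of distinct columns of $T$ are at most
$$J=(2\sqrt m/\kappa+1)^m\le\exp(C\kappa^{-3}).$$
The Taylor coefficients of $\psi$ are real and at most $M$ in absolute value, so
$$\|\psi(T)\|_{\max}\le\sum_{k\ge0}M(1-\kappa)^k=M/\kappa.$$

If $R\ge n$, take $Z=\psi(T)$. Otherwise, delete repeated rows and columns of $\psi(T)$. Lemma A.2 gives a random rank-one matrix with entries $\pm2M/\kappa$ whose mean is the remaining matrix. Average $R$ independent copies. By Hoeffding's inequality, the probability that some entry deviates from its mean by more than $\kappa$ is at most
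$$2J^2\exp\big(-R\kappa^4/(8M^2)\big)\le1/2$$
when $C_0$ is large enough. Repeat until there is no such entry. Restoring the deleted rows and columns and dividing by $1+\kappa$ gives $Z$. ∎

**Theorem 3.2** (First Learning Theorem). *Let $0<\epsilon\le1/2$ and $1\le B\le\sqrt r$. There is a learner that uses $O(rn/\epsilon^2)$ samples, runs in expected time polynomial in $n$, $r$ and $1/\epsilon$, and has expected excess risk at most $\epsilon$. Its output always lies in $B\mathcal S_R$, where*
$$R\le C\Big(\frac{\sqrt r}{\epsilon}\Big)^7\exp\Big(\frac{C\sqrt r}{B\epsilon}\Big).$$

*Proof.* Let $Y$ minimize the empirical squared loss of $N$ samples over $\mathcal M_r$. By Lemma A.2, $\mathcal M_r$ lies in $2\sqrt r$ times the convex hull of the rank-one sign matrices, of which there are at most $4^n$. For independent Rademacher signs $\varepsilon_k$, the sub-Gaussian maximal inequality gives
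$$\mathbb E\sup_{Y'\in\mathcal M_r}\frac1N\sum_{k=1}^N\varepsilon_kY'_{i_kj_k}\le2\sqrt r\sqrt{\frac{2\ln 4^n}{N}}\le4\sqrt{\frac{rn}N}.\tag{1}$$
The squared loss is $4$-Lipschitz on $[-1,1]$. By Lemma A.3, $Y$ has expected excess risk at most $32\sqrt{rn/N}$. We take $N=\lceil rn/\epsilon^2\rceil$.

We next construct the function used for rounding. Let $\Lambda$ be the $4$-periodic function equal to $y$ on $[-1,1]$ and to $2-y$ on $[1,3]$. Its Fourier series is
$$\Lambda(y)=\sum_{k\ge1\text{ odd}}(-1)^{(k-1)/2}\frac{8}{\pi^2k^2}\sin\frac{k\pi y}{2},$$
and the absolute values of the coefficients sum to $1$. Let $\xi$ have density proportional to $(\sin x/x)^4$. Then $\mathbb E\xi^2=3/4$, and the characteristic function of $\xi$ vanishes outside $[-4,4]$.

Set $\varphi(y)=\mathbb E\Lambda(y+\epsilon\xi)$. On $\mathbb R$, this function is odd, $1$-Lipschitz and bounded by $1$. It is a finite sum of sines with frequencies at most $4/\epsilon$, so $|\varphi(z)|\le e^{4|z|/\epsilon}$ on $\mathbb C$. For $0\le y\le1$,
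$$0\le1-\varphi'(y)\le2\,\mathbb P(\epsilon|\xi|\ge1-y).$$
The right side increases with $y$, and its integral over $[0,1]$ is at most $2\epsilon\,\mathbb E|\xi|\le2\epsilon$. Hence $|\varphi(y)-y|\le2\epsilon|y|$ on $[-1,1]$.

Apply Lemma 3.1 with
$$X=Y/\sqrt r,\qquad\kappa=\epsilon/\sqrt r,\qquad\psi(t)=\varphi(\sqrt r\,t/B),\qquad M=e^{4\sqrt r/(B\epsilon)},$$
and output $BZ$. For every entry,
$$|BZ_{ij}-Y_{ij}|\le2B\kappa+|\sqrt r\,T_{ij}-Y_{ij}|+|B\varphi(Y_{ij}/B)-Y_{ij}|\le4\epsilon+|\sqrt r\,T_{ij}-Y_{ij}|.$$
Conditionally on $Y$, the right side has second moment $O(\epsilon^2)$. Since $|Y_{ij}-s|\le2$, it follows that $\mathbb E\mathcal L(BZ)\le\mathbb E\mathcal L(Y)+O(\epsilon)$. Rescaling $\epsilon$ by a constant completes the proof. ∎

*Remark 3.3.* The matrix $\sqrt r\,T$ in this proof has rank $O(r/\epsilon^2)$ and expected excess risk $O(\epsilon)$. Clipping its predictions to $[-1,1]$ can only lower the risk. Alternatively, one may apply the last step of Lemma 3.1 directly to $Y$, with a union bound over all $n^2$ entries. This gives a bounded matrix of rank $O(r\epsilon^{-2}\log n)$.

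For nearly noiseless binary labels, only two values of $\psi$ matter, and we can choose $\psi$ optimally.

**Theorem 3.4** (Second Learning Theorem). *Fix $0<\beta\le\pi^2/4$, let $r$ be sufficiently large, and put $R=\lfloor e^{\beta\sqrt r}\rfloor$. There is an efficient learner with outputs $Z\in\mathcal S_R$ and the following property. If the labels are $\pm1$ and some matrix in $\mathcal S_r$ has correlation at least $1-\eta$, then*
$$\mathbb E\operatorname{cor}(Z)\ge\sin(2\beta/\pi)-2\eta-\frac{C\ln r}{\sqrt r}.$$

*Proof.* Let $Y$ maximize the empirical correlation of $r^2n$ samples over $\mathcal M_r$. Below, expectations also include a fresh sample $(i,j,s)$. By (1) and Lemma A.3,
$$\mathbb E|Y_{ij}-s|=1-\mathbb E\operatorname{cor}(Y)\le\eta+8/\sqrt r.$$

Define $\tau>0$ by $C_0e^{\pi\tau/2}r^7=e^{\beta\sqrt r}$, and put $a=\tau/\sqrt r$. Then $a=2\beta/\pi-O(\ln r/\sqrt r)$ and $a\le\pi/2$. Let
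$$\psi(t)=\sin(\tau\operatorname{artanh}t).$$
Since $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}z|<\pi/4$, we may take $M=e^{\pi\tau/4}$. Lemma 3.1, with $X=Y/\sqrt r$ and $\kappa=1/r$, returns $Z\in\mathcal S_R$.

By Chebyshev's inequality, $|T_{ij}|\le2/\sqrt r$ except with probability $O(1/r)$. On that event,
$$|\psi(T_{ij})-\sin(\tau T_{ij})|=O(\tau r^{-3/2})=O(1/r).$$
Moreover, $\mathbb E|\tau T_{ij}-aY_{ij}|=O(\tau\kappa)$. Therefore $\mathbb E|Z_{ij}-\sin(aY_{ij})|=O(1/\sqrt r)$. The theorem follows from $s\sin(aY_{ij})\ge\sin a-a|Y_{ij}-s|$. ∎

## 4. Lower Bounds Under Complexity Assumptions

We now show that the ranks in Section 3 are necessary. The reduction starts from the following problem.

**Definition 4.1.** A *unique game* $\mathcal G$ with alphabet $[L]$ is an explicitly given rational distribution over triples $(u,v,\pi)$. Here $u\in U$ and $v\in V$ for disjoint finite sets $U,V$, and $\pi$ is a permutation of $[L]$. Its value $\operatorname{val}(\mathcal G)$ is the maximum of $\mathbb P[\sigma(u)=\pi(\sigma(v))]$ over labelings $\sigma:U\cup V\to[L]$.

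The 2-to-2 Games Theorem [8, 18] implies that for every $\nu>0$ there is an $L$ for which it is NP-hard to distinguish
$$\operatorname{val}(\mathcal G)\ge1/2-\nu\qquad\text{from}\qquad\operatorname{val}(\mathcal G)\le\nu.\tag{2}$$
The Unique Games Conjecture (UGC) [16] is the same statement with $1-\nu$ in place of $1/2-\nu$.

For $r\ge16$, let $h$ be the largest order of a Hadamard matrix that does not exceed $r$, and put $\lambda=h^{-1/2}$. Powers of two show that $h>r/2$ and $\lambda\le1/4$. Paley's construction [24] gives order $p+1$ for each prime $p\equiv3\pmod4$, so $h/r\to1$ by the prime number theorem for progressions.

**Lemma 4.2** (Reduction). *Each unique game $\mathcal G$ determines matrices $A_t$, whose entries are real polynomials in $t$, with the following properties.*

1. *The entries of $A_t$ sum to $1$. They are nonnegative when $t=\pm\lambda$.*
2. *$|\langle A_t,Y\rangle|\le\|Y\|_{\max}$ for every $Y$ and every complex $t$ with $|t|\le1$.*
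3. *Some sign matrix $Z^*$ of rank at most $h$ satisfies $\langle A_t,Z^*\rangle=\operatorname{val}(\mathcal G)\,t\sqrt h$ for all $t$.*
4. *For all $R\ge1$, $0<\rho<1$ and $\delta>0$ there is $\nu=\nu(h,R,\rho,\delta)>0$ such that $\operatorname{val}(\mathcal G)\le\nu$ implies*
$$|\langle A_t,Z\rangle|\le1+\delta\qquad\text{for all }Z\in\mathcal S_R\text{ and }t\in[-\rho,\rho].$$

*For fixed $h$, $L$ and $t$ with $t\sqrt h$ rational, $A_t$ is computable in polynomial time.*

The proof is in Appendix B. The key point is that the bound in part 4 holds on almost all of $(-1,1)$, although $A_t$ may have negative entries once $|t|>\lambda$. The next lemma uses this long interval to control the variation near zero.

**Lemma 4.3.** *Let $\omega(r,R)$ be the supremum of $\frac12(p(\lambda)-p(-\lambda))$ over real polynomials $p$ such that $|p|\le\sqrt R$ on the closed unit disc and $|p|\le1+\lambda$ on $[-1+\lambda,1-\lambda]$. Then*
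$$\omega(r,R)\le\frac{C\ln(2R)}{\sqrt r},$$
*and, for $0<\beta\le\pi^2/4$,*
$$\limsup_{r\to\infty}\omega\big(r,\lfloor e^{\beta\sqrt r}\rfloor\big)\le\sin(2\beta/\pi).$$

*Proof.* Put
$$F(z)=\frac{p((1-\lambda)\tanh z)}{1+\lambda},\qquad w=\operatorname{artanh}\frac{\lambda}{1-\lambda}.$$
Then $w\le2\lambda$, and $w/\lambda\to1$ as $r\to\infty$. The quantity to be bounded is $\frac{1+\lambda}2(F(w)-F(-w))$.

We have $|F|\le1$ on $\mathbb R$. On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$, and hence $|F|\le\sqrt R$. The three-lines theorem, applied to each half of the strip, gives
$$|F(z)|\le e^{\tau|\operatorname{Im}z|},\qquad\tau=\frac2\pi\ln R.$$
Cauchy's estimate on discs of radius $1/(\tau+2)$ yields $|F'|\le e(\tau+2)$ on $\mathbb R$. This proves the first bound.

For the second, take any sequence of admissible polynomials with $r\to\infty$. The functions $z\mapsto F(wz)$ are defined on strips that exhaust $\mathbb C$, and $\tau w\to a:=2\beta/\pi\le\pi/2$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $f$. This limit is real on $\mathbb R$ and satisfies $|f(z)|\le e^{a|\operatorname{Im}z|}$.

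By Lemma A.4, $\arcsin(bf)$ is $a$-Lipschitz on $\mathbb R$ for each $0<b<1$, and so the same holds for $b=1$. Writing $\vartheta_\pm=\arcsin f(\pm1)$, we obtain
$$\frac{f(1)-f(-1)}2=\cos\frac{\vartheta_++\vartheta_-}2\,\sin\frac{\vartheta_+-\vartheta_-}2\le\sin a.\qquad∎$$

**Theorem 4.4** (Hardness Theorem). *Fix $r\ge16$, $R\ge1$ and $\eta>0$. There is a polynomial-time reduction from SAT to explicit distributions $\mathcal D$ with labels $\pm1$ such that:*

- *if the formula is satisfiable, some sign matrix of rank at most $r$ has correlation at least $1/2-\eta$;*
- *otherwise, every $Z\in\operatorname{conv}\mathcal S_R$ has correlation at most $\omega(r,R)$.*

*Under the UGC, $1/2-\eta$ can be replaced by $1-\eta$.*

*Proof.* Take $\nu\le\eta$ from Lemma 4.2(4), with $\rho=1-\lambda$ and $\delta=\lambda$. Since $\nu$ does not depend on $L$, we may then choose $L$ as in (2). Given a game, define $\mathcal D$ by choosing $s=\pm1$ uniformly and drawing $(i,j)$ from the probability matrix $A_{s\lambda}$. For any $Z$, the polynomial $p(t)=\langle A_t,Z\rangle$ satisfies
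$$\operatorname{cor}(Z)=\tfrac12\big(p(\lambda)-p(-\lambda)\big).$$

Part 3 gives $\operatorname{cor}(Z^*)=\operatorname{val}(\mathcal G)$, which proves the first assertion and its UGC version. Now suppose that $\operatorname{val}(\mathcal G)\le\nu$ and $Z\in\mathcal S_R$. Part 2 and Lemma A.1 give $|p|\le\sqrt R$ on the disc, and part 4 gives the required bound on the interval. Thus $\operatorname{cor}(Z)\le\omega(r,R)$. Linearity extends this to the convex hull. ∎

**Corollary 4.5.** *Let $r\ge16$ and $B,R\ge1$ satisfy $B\ln(2R)\le c\sqrt r$. Unless NP = RP, no efficient learner with outputs in $B\mathcal S_R$ has expected excess risk at most $1/8$ for every distribution.*

*Proof.* Take $\eta=0.01$ in Theorem 4.4. Run the learner on samples from $\mathcal D$, and compute the risk of its output $Z$. If the formula is unsatisfiable and $c$ is small enough, then always
$$\mathcal L(Z)\ge1-2\operatorname{cor}(Z)\ge1-2B\,\omega(r,R)>0.99.$$
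If it is satisfiable, then $\mathcal L(Z^*/2)=5/4-\operatorname{cor}(Z^*)\le0.76$, so $\mathbb E\mathcal L(Z)\le0.885$. By Markov's inequality, $\mathcal L(Z)\le0.99$ with probability at least $0.1$. Stopping unusually long runs and repeating gives an RP algorithm for SAT. ∎

### 4.1. Convex Relaxation Theorem

The preceding results measure additive error. To measure the tightness of a relaxation multiplicatively, we can test against $A_t$ with $t$ close to $1$, and the logarithm disappears.

Call a sequence of compact convex sets $\mathcal K_n\subseteq\mathbb R^{n\times n}$ *tractable* if $\max_{Y\in\mathcal K_n}\langle A,Y\rangle$ can be computed for rational $A$, to any fixed additive accuracy, in polynomial time.

**Theorem 4.6** (Convex Relaxation Theorem).

1. *For $r\ge3$ and all $n$, we have $\mathcal M_r\subseteq\frac{\sqrt r}{1-2/r}\operatorname{conv}\mathcal S_r$.*
2. *For all $r,R\ge1$ and $0<K<\sqrt r$, there is an $n$ for which $\mathcal M_r\not\subseteq K\operatorname{conv}\mathcal S_R$.*
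3. *Let $r\ge16$, $R\ge1$ and $K>0$. Suppose that a tractable sequence satisfies $\mathcal S_r\subseteq\mathcal K_n\subseteq K\operatorname{conv}\mathcal S_R$ for all $n$. If P ≠ NP, then $K\ge\sqrt h/2$. If the UGC also holds, then $K\ge\sqrt h$.*

The proof is in Appendix C. Part 1 follows from the known rank-constrained Grothendieck inequality [4], and we include the short argument, which goes back to Rietz [28]. Parts 2 and 3 are the new statements.

*Remark 4.7.* The nuclear norm satisfies $\|Y\|_*\le n\|Y\|_{\max}$. Hence part 2 also applies to the relaxation $\{Y:\|Y\|_*\le n\sqrt r,\ \|Y\|_\infty\le1\}$.

## 5. Future Work

*Dependence on accuracy.* Theorem 3.2 gives $\ln R=O(\sqrt r/\epsilon)$. Signed combinations of the matrices $A_t$ with $|t|\le\lambda$ may yield lower bounds that also grow with $1/\epsilon$.

*Ranks that grow with the matrix.* Our upper bounds give rank $\min\{e^{O(\sqrt r)},O(r\log n)\}$ at constant accuracy. Showing that the second term is necessary for moderate $n$ would require a much smaller reduction.

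*Noiseless data.* Even under the UGC, our hard instances have a small fraction of incorrect labels. We do not know whether the same threshold holds when every label agrees with a rank-$r$ sign matrix.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.

[2] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *CCC*, 2019.

[3] J. Bourgain. On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant. *Math. Nachr.* 119, 1984.

[4] J. Briët, F. M. de Oliveira Filho and F. Vallentin. Grothendieck inequalities for semidefinite programs with rank constraint. *Theory Comput.* 10, 2014.

[5] T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *JMLR* 14, 2013.

[6] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. *MFCS*, 2025.

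[7] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Inf. Inference* 3, 2014.

[8] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? *STOC*, 2018.

[9] R. J. Duffin and A. C. Schaeffer. Some inequalities concerning functions of exponential type. *Bull. Amer. Math. Soc.* 43, 1937.

[10] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[12] A. Gál and R. Syed. Upper bounds on communication in terms of approximate rank. *CSR*, 2021.

[13] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[14] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

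[15] R. Kannan, M. Ishteva and H. Park. Bounded matrix factorization for recommender system. *Knowl. Inf. Syst.* 39, 2014.

[16] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[17] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 2007.

[18] S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198, 2023.

[19] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[21] T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.

[22] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica* 27, 2007.

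[23] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

[24] R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.* 12, 1933.

[25] G. Pisier. Sur les espaces de Banach K-convexes. *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1979–1980.

[26] P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.

[27] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[28] R. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.* 19, 1974.

[29] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[30] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[31] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

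[32] S. Zhang and R. Saab. Theoretical guarantees for low-rank compression of deep neural networks. arXiv preprint, 2025.

## Appendix A. Lemmas for the Main Theorems

The first four lemmas are known.

**Lemma A.1** ([22]). *Every $Z\in\mathcal S_R$ has a factorization $Z_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^R$ with $|u_i|\le\sqrt R$ and $|v_j|\le1$.*

*Proof.* Take a factorization in dimension $\operatorname{rank}Z$. By John's theorem, after a change of basis, $\operatorname{conv}\{\pm u_i\}$ contains the unit ball and lies in the ball of radius $\sqrt R$. Since $|\langle\cdot,v_j\rangle|\le1$ on this set, $|v_j|\le1$. ∎

**Lemma A.2** (Krivine's rounding [1, 19]). *If $\|Y\|_{\max}\le\Gamma$, one can efficiently sample sign vectors $a,b$ with $2\Gamma\,\mathbb E[ab^\top]=Y$. The matrix $Y$ may be rectangular.*

*Proof.* The matrix $\sin(\pi Y/(4\Gamma))$ has max-norm at most $\sinh(\pi/4)<1$. After adding coordinates, its entries are therefore inner products of unit vectors $u_i,v_j$. For a standard Gaussian vector $g$, take $a_i=\operatorname{sign}\langle g,u_i\rangle$ and $b_j=\operatorname{sign}\langle g,v_j\rangle$. Then $\mathbb E[a_ib_j]=\frac2\pi\arcsin\langle u_i,v_j\rangle=Y_{ij}/(2\Gamma)$. ∎

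**Lemma A.3** (Symmetrization and contraction [20], [29, Chapter 26]). *Let $X,X_1,\dots,X_N$ be i.i.d., let $\mathcal F$ be a uniformly bounded class of real functions, and let each $\ell(x,\cdot)$ be $K$-Lipschitz. For either choice of sign,*
$$\mathbb E\sup_{f\in\mathcal F}\pm\Big(\frac1N\sum_k\ell(X_k,f(X_k))-\mathbb E\ell(X,f(X))\Big)\le2K\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_k\varepsilon_kf(X_k).$$

**Lemma A.4** ([9]). *If $f$ is entire, real on $\mathbb R$, and $|f(z)|\le e^{a|\operatorname{Im}z|}$, then $f'^2+a^2f^2\le a^2$ on $\mathbb R$.*

The last lemma says that a matrix which is almost nonnegative on rectangles acts on $\mathcal S_R$ almost like a probability distribution. Write $A(S,T)=\sum_{i\in S,\,j\in T}A_{ij}$.

**Lemma A.5.** *For every $R\ge1$ and $\delta>0$ there is an $\eta>0$, independent of $n$, with the following property. If the entries of $A$ sum to at most $1+\eta$, and $A(S,T)\ge-\eta$ for all $S,T$, then $|\langle A,Z\rangle|\le1+\delta$ for every $Z\in\mathcal S_R$.*

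*Proof.* Suppose that $\|Z'\|_\infty\le1$ and that $Z'$ is constant on the blocks of a partition with at most $J$ row classes and $J$ column classes. Each block sum of $A$ has negative part at most $\eta$, so
$$|\langle A,Z'\rangle|\le1+(2J^2+1)\eta.\tag{3}$$
Assume $\eta\le1/9$. Taking $J=2$ gives $|\langle A,ab^\top\rangle|\le2$ for sign vectors $a,b$. Lemma A.2 then gives $|\langle A,Y\rangle|\le4\|Y\|_{\max}$ for every $Y$.

Factor $Z$ as in Lemma A.1. Choose maximal $\gamma$-separated subsets of $\{u_i\}$ and of $\{v_j\}$. Each has at most $J=(1+2\sqrt R/\gamma)^R$ elements. Let $u_{i'}$ and $v_{j'}$ be the chosen vectors nearest to $u_i$ and $v_j$, and set $Z'_{ij}=Z_{i'j'}$. Then (3) applies to $Z'$. Moreover,
$$Z_{ij}-Z'_{ij}=\langle u_i-u_{i'},v_j\rangle+\langle u_{i'},v_j-v_{j'}\rangle,$$
so $\|Z-Z'\|_{\max}\le2\gamma\sqrt R$. Therefore
$$|\langle A,Z\rangle|\le1+(2J^2+1)\eta+8\gamma\sqrt R.$$
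Choose first $\gamma$ and then $\eta$ sufficiently small. ∎

## Appendix B. Proof of Lemma 4.2

We begin with the kernel used in the construction. Let $H^0$ be a Hadamard matrix of order $h$, and give $\Sigma=\{\pm1\}\times[h]$ the uniform measure. Define
$$H((e,i),(e',j))=ee'H^0_{ij}.$$
This is a sign matrix of rank $h$ whose rows and columns sum to zero. For $1\le a\le h$, put
$$\alpha_a(e,i)=e\sqrt h\,\mathbf 1[i=a],\qquad\beta_a(e',j)=e'H^0_{aj}.$$
Each family is orthonormal with mean zero, and $\sqrt h\,H(x,y)=\sum_{a=1}^h\alpha_a(x)\beta_a(y)$. Extend both families to orthonormal bases indexed by $0,\dots,2h-1$, with $\alpha_0=\beta_0=1$.

For a multi-index $\mathbf a=(a_1,\dots,a_L)$, let $|\mathbf a|$ count its nonzero coordinates. Given functions $F,G$ on $\Sigma^L$, we expand $F$ in the product basis built from the $\alpha_a$, and $G$ in the one built from the $\beta_a$. The *low-degree influences* are
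$$\operatorname{Inf}^{\le D}_\ell(F)=\sum_{|\mathbf a|\le D,\ a_\ell\ne0}\hat F(\mathbf a)^2.$$
They are convex in $F$ and do not depend on which of the two bases is used. If $0\le F\le1$, each is at most $1$ and their sum is at most $D$.

For independent uniform $x,y\in\Sigma^L$, define
$$k_t(x,y)=\prod_{\ell=1}^L\big(1+t\sqrt h\,H(x_\ell,y_\ell)\big),\qquad K_t(F,G)=\mathbb E[k_t(x,y)F(x)G(y)].$$
Expanding the product gives
$$K_t(F,G)=\sum_{\mathbf a\in\{0,\dots,h\}^L}t^{|\mathbf a|}\hat F(\mathbf a)\hat G(\mathbf a).\tag{4}$$

We use the following qualitative form of the invariance principle.

**Lemma B.1** ([23, Theorem 3.20]). *For every $h$, $0<b<1$ and $\eta>0$, there are $D_0$ and $\theta_0>0$, independent of $L$, with the following property. Let $F:\Sigma^L\to[0,1]$ satisfy $\max_\ell\operatorname{Inf}_\ell^{\le D_0}(F)\le\theta_0$. For independent standard Gaussians $\xi_{\ell,a}$, the variable*
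$$P_F(\xi)=\sum_{\mathbf a}b^{|\mathbf a|}\hat F(\mathbf a)\prod_{\ell:\,a_\ell\ne0}\xi_{\ell,a_\ell}$$
*satisfies $\mathbb E[\min(P_F,0)^2]\le\eta^2$. This holds for either basis.*

**Lemma B.2.** *For every $h$, $0<\rho<1$ and $\eta>0$, there are $D$ and $\theta>0$, independent of $L$, with the following property. If $F,G:\Sigma^L\to[0,1]$ and $\max_\ell\operatorname{Inf}^{\le D}_\ell(G)\le\theta$, then $K_t(F,G)\ge-\eta$ for all $t\in[-\rho,\rho]$.*

*Proof.* Take $D_0,\theta_0$ from Lemma B.1, with $b=\sqrt\rho$ and accuracy $\eta/4$. Choose $D\ge D_0$ and $\theta\le\theta_0$ such that
$$\rho^D\le\eta/4,\qquad\sqrt{D_0\theta/\theta_0}\le\eta/4.$$

Let $I=\{\ell:\operatorname{Inf}_\ell^{\le D_0}(F)>\theta_0\}$, so that $|I|\le D_0/\theta_0$. Let $F'$ be the average of $F$ over the coordinates in $I$. Averaging deletes exactly the coefficients whose support meets $I$. Hence both $F'$ and $G$ satisfy the hypothesis of Lemma B.1. Splitting (4) at degree $D$ and using Cauchy–Schwarz gives
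$$|K_t(F,G)-K_t(F',G)|\le\sqrt{|I|\theta}+\rho^D\le\eta/2.$$

Take independent pairs $(\xi_{\ell,a},\zeta_{\ell,a})$ of standard Gaussians, with correlation $t/\rho$ when $a\le h$ and correlation zero otherwise. Put $P=P_{F'}(\xi)$ and $Q=P_G(\zeta)$. By (4), $K_t(F',G)=\mathbb E[PQ]$. Both variables have $L^2$ norm at most $1$, and their negative parts $P_-,Q_-$ have $L^2$ norm at most $\eta/4$. Since $PQ\ge-P_-|Q|-|P|Q_-$, we obtain $\mathbb E[PQ]\ge-\eta/2$. ∎

*Proof of Lemma 4.2.* Index the rows by $U\times\Sigma^L$ and the columns by $V\times\Sigma^L$. Write $(y\circ\pi)_\ell=y_{\pi(\ell)}$, and define $A_t$ by
$$\langle A_t,Y\rangle=\mathbb E_{(u,v,\pi)}\,\mathbb E_{x,y}\big[k_t(x,y)\,Y_{(u,x),(v,y\circ\pi)}\big].$$
Pad with zeros to make the matrix square. For fixed $h$ and $L$, its size and construction time are polynomial in the size of the game.

**Step I: Parts 1–3.** Since $\mathbb EH=0$, we have $\mathbb Ek_t=1$. For $t=\pm\lambda$, every factor of $k_t$ is $0$ or $2$. This proves part 1.

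For part 2, fix $(u,v,\pi)$. An optimal factorization of $Y$ writes its entries as $\langle f(x),g(y)\rangle$, where $\max|f|\cdot\max|g|\le\|Y\|_{\max}$. Apply (4) to each coordinate of $f$ and $g$. For $|t|\le1$, Cauchy–Schwarz and Parseval bound the absolute value of the inner expectation by $(\mathbb E|f|^2\,\mathbb E|g|^2)^{1/2}\le\|Y\|_{\max}$.

For part 3, take an optimal labeling $\sigma$ and set
$$Z^*_{(u,x),(v,z)}=H(x_{\sigma(u)},z_{\sigma(v)}),$$
filling any padding with repeated rows or columns. This sign matrix has rank at most $h$. Because the rows and columns of $H$ sum to zero and its entries are $\pm1$,
$$\mathbb E[k_t(x,y)H(x_\ell,y_{\ell'})]=t\sqrt h\,\mathbf 1[\ell=\ell'].$$
Taking $\ell=\sigma(u)$ and $\ell'=\pi(\sigma(v))$ proves the claim.

**Step II: Part 4.** Take $\eta$ from Lemma A.5, and take $D,\theta$ from Lemma B.2 with accuracy $\eta/2$. Fix a set $S$ of rows and a set $T$ of columns, with indicator functions $F_u(x)$ and $G_v(z)$. Then
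$$A_t(S,T)=\mathbb E_uK_t(F_u,\bar G_u),\qquad\bar G_u(y)=\mathbb E[G_v(y\circ\pi)\mid u].$$
Call $u$ *exceptional* if $\operatorname{Inf}^{\le D}_{\ell_u}(\bar G_u)>\theta$ for some $\ell_u$. For such a vertex, convexity gives
$$\mathbb E\big[\operatorname{Inf}^{\le D}_{\pi^{-1}(\ell_u)}(G_v)\,\big|\,u\big]>\theta.$$
With conditional probability at least $\theta/2$, the label $\pi^{-1}(\ell_u)$ therefore belongs to
$$I_v=\{\ell:\operatorname{Inf}^{\le D}_\ell(G_v)\ge\theta/2\},$$
a set of size at most $2D/\theta$.

Label each exceptional $u$ by $\ell_u$, and each $v$ with $I_v\ne\emptyset$ by a uniform element of $I_v$. Label the other vertices arbitrarily. The expected value of this labeling shows that
$$\operatorname{val}(\mathcal G)\ge\frac{\theta^2}{4D}\,\mathbb P(u\text{ is exceptional}).$$

Set $\nu=\eta\theta^2/(8D)$, which does not depend on $L$. If $\operatorname{val}(\mathcal G)\le\nu$, the exceptional vertices have probability at most $\eta/2$. For $t\in[-\rho,\rho]$, we have $K_t(F_u,\bar G_u)\ge-1$ at these vertices by (4), and $K_t(F_u,\bar G_u)\ge-\eta/2$ at all others by Lemma B.2. Hence $A_t(S,T)\ge-\eta$ for all $S,T$. Lemma A.5 completes the proof. ∎

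## Appendix C. Proof of Theorem 4.6

**Part 1.** Let $\mathcal B$ be the unit ball of the max-norm. Write $Y\in\mathcal B$ as $Y_{ij}=\langle u_i,v_j\rangle$ with unit vectors. Let $G$ be a standard Gaussian matrix with $r$ rows, and put
$$a_i=Gu_i/|Gu_i|,\qquad b_j=Gv_j/|Gv_j|.$$
The matrix $(\langle a_i,b_j\rangle)$ lies in $\mathcal S_r$.

For a standard Gaussian $g\in\mathbb R^r$, set $\gamma=\mathbb E|g|/r$ and $\mu=r\gamma^2$. Since $\operatorname{Var}|g|\le1$, we have $\mu\ge1-1/r$. By rotation invariance, the coordinates of $e_i=a_i-\gamma Gu_i$ and $e_j'=b_j-\gamma Gv_j$ are uncorrelated with every entry of $G$. Consequently,
$$\mathbb E\langle a_i,b_j\rangle=\mu Y_{ij}+\mathbb E\langle e_i,e_j'\rangle,\qquad\mathbb E|e_i|^2=\mathbb E|e_j'|^2=1-\mu.$$
Thus $\mu\mathcal B\subseteq\operatorname{conv}\mathcal S_r+(1-\mu)\mathcal B$. Comparing support functions gives $(2\mu-1)\mathcal B\subseteq\operatorname{conv}\mathcal S_r$. The claim follows from $\mathcal M_r\subseteq\sqrt r\,\mathcal B$.

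**Part 2.** Choose $0<\rho<1$ and $\delta>0$ with $K(1+\delta)<\rho\sqrt r$. Take $\eta$ from Lemma A.5, and fix $D\ge1$ with $\rho^D\le\eta/2$.

For $x\in\{\pm1\}^d$, let $\Phi(x)\in\mathbb R^m$ list the monomials $\prod_{\ell\in I}x_\ell$ with $|I|\le D$. Then $d\le m\le(d+1)^D$. Let $W$ be the diagonal matrix with entries $\rho^{|I|}$. Set $n=m^3$, draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from the cube, and define
$$Y_{ij}=\frac{\sqrt r}{d}\langle x_i,y_j\rangle,\qquad A_{ij}=\frac1{n^2}\langle\Phi(x_i),W\Phi(y_j)\rangle.$$
We show that $A$ separates $Y$ from $K\operatorname{conv}\mathcal S_R$ with probability tending to one as $d\to\infty$.

First, $\|Y\|_{\max}\le\sqrt r$, and Hoeffding's inequality gives $\mathbb P(\|Y\|_\infty>1)\le2n^2e^{-d/(2r)}\to0$. Hence $Y\in\mathcal M_r$ with probability tending to one.

Next, let $P=\frac1n\sum_i\Phi(x_i)x_i^\top$, and define $Q$ similarly from the $y_j$. Their common mean $E$ has a one in each position $(\{\ell\},\ell)$ and zeros elsewhere. Both $\mathbb E\|P-E\|_F^2$ and $\mathbb E\|Q-E\|_F^2$ are at most $md/n\to0$. Therefore
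$$\langle A,Y\rangle=\frac{\sqrt r}d\langle P,WQ\rangle\to\rho\sqrt r\qquad\text{in probability}.$$

It remains to verify the hypotheses of Lemma A.5. We use a separation argument of the kind found in dense model theorems [27]. The compact convex set
$$\mathcal C=\{\mathbb E[F(x)\Phi(x)]:F:\{\pm1\}^d\to[0,1]\}$$
lies in the unit ball and has support function $w\mapsto\mathbb E\langle w,\Phi(x)\rangle_+$. By Lemma A.3, the nonnegative variable
$$\sup_{|w|\le1}\Big(\frac1n\sum_i\langle w,\Phi(x_i)\rangle_+-\mathbb E\langle w,\Phi(x)\rangle_+\Big)$$
has mean at most $2\sqrt{m/n}$. Let $\zeta$ be the larger of this variable and its analogue for the $y_j$, so that $\zeta\to0$ in probability. Comparing support functions shows that, for all $S,T\subseteq[n]$, both $\frac1n\sum_{i\in S}\Phi(x_i)$ and $\frac1n\sum_{j\in T}\Phi(y_j)$ are within distance $\zeta$ of $\mathcal C$.

Suppose that $z,z'\in\mathcal C$ come from functions $F,G$. For uniform $x,x'$ whose coordinate pairs are independent with correlation $\rho$,
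$$\sum_I\rho^{|I|}\hat F(I)\hat G(I)=\mathbb E[F(x)G(x')]\ge0.$$
The terms with $|I|>D$ contribute at most $\rho^D$ in absolute value, so $\langle z,Wz'\rangle\ge-\rho^D$. It follows that
$$A(S,T)\ge-\rho^D-2\zeta-\zeta^2,\qquad A([n],[n])\le(1+\zeta)^2.$$
Thus Lemma A.5 applies with probability tending to one. It gives $\langle A,Z\rangle\le K(1+\delta)<\rho\sqrt r$ for all $Z\in K\operatorname{conv}\mathcal S_R$, which proves the separation.

**Part 3.** Suppose that $K<\sqrt h/2$. Choose $t\in(0,1)$ with $t\sqrt h$ rational, and $\delta>0$, such that $K(1+\delta)<t\sqrt h/2$. Take $\nu$ from Lemma 4.2(4) with $\rho=t$, and decrease it until $K(1+\delta)<(1/2-\nu)t\sqrt h$. In the two cases of (2), Lemma 4.2 gives, respectively,
$$\max_{Y\in\mathcal K_n}\langle A_t,Y\rangle\ge(1/2-\nu)t\sqrt h\qquad\text{and}\qquad\max_{Y\in\mathcal K_n}\langle A_t,Y\rangle\le K(1+\delta).$$
A tractable relaxation would distinguish these cases in polynomial time, so P = NP. Under the UGC, the same argument applies with $1$ in place of $1/2$. ∎
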